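\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cn}{{\cal N}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cf}{{\cal F}}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Pro}{\mbox{Prob}}
\newcommand{\vs}{\vspace{2mm}}

\begin{document}

\begin{center}
{\Large \bf A Quadratic Particle Threshold for Contractive\\[1mm] Particle Flow Filters with Sample Moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vs

\begin{abstract}
Diffusion makes one particle flow update forget its initial error. Does it also stabilize the filter, which repeats the update? How many particles does the forgetting cost? We study these questions for linear Gaussian systems with $n$ states and $d$ measurements per step. The filter uses flows from the family of Dai and Daum, drives its $N$ particles with independent noises, and builds each prior from the sample mean and covariance, without inflation or localization. Fix $\sigma>0$ and suppose that every update contracts at rate at least $\sigma$. We prove that if $n$ is large and $n<N\leq c(1-e^{-\sigma})^2n^2/d$, then the normalized estimation error grows exponentially, almost surely, on every system with invertible dynamics and no process noise. Without diffusion, $n+1$ particles reproduce the Kalman filter. For flows that contract at the same rate $\sigma$ in all directions, we find the sharp threshold over this class of systems. As $n/d\to\infty$ through the integers, it is asymptotic to $0.585\ldots(1-e^{-2\sigma})n^2/d$, with a constant given by the maximum point of Dawson's integral. For the same flows, this threshold also separates bounded from exponentially growing mean square error on a stable delay line with process noise and a high signal-to-noise ratio.
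\end{abstract}

\section{Introduction}

Particle flow filters \cite{DH} perform the Bayesian measurement update by moving particles from the prior to the posterior, so that no weights are needed. The motion may be deterministic, as in the Exact Flow \cite{DHN}, or it may include a diffusion. A recent survey is \cite{KH}. Dai and Daum \cite{DD} collected the linear flows with state-independent diffusion in one parameterized family. For one linear Gaussian update, they proved that each particle reaches the posterior distribution and that the sample moments converge as the number $N$ of particles grows. They also proved that a positive definite diffusion matrix shrinks a squared initial error by a factor $e^{-\sigma}<1$, and they recommended such a matrix for this reason. Their later papers address stiffness and Lyapunov stability \cite{DD2,DD3}.

A filter applies many updates with one fixed $N$, and each update passes its sampling error to the next. This effect has mostly been studied for ensemble Kalman filters. It is known that sampling error makes them overconfident \cite{HM} and that random updates add to the problem \cite{WH}. Furrer and Bengtsson \cite{FB} found that sample sizes quadratic in the dimension are needed to bound certain mean square errors of the covariance matrices in one update. In operator norm, however, one update is accurate once $N$ is large compared with an effective dimension \cite{AS}, and related bounds hold over finite horizons for filters that redraw their particles \cite{ABS}. Bounds that are uniform in time are available in one dimension \cite{DMH}, in continuous time under additional hypotheses \cite{BD}, and with covariance inflation \cite{MT}. On the negative side, Kelly, Majda and Tong \cite{KMT} constructed a nonlinear model on which an ensemble filter blows up. It is also known that repeatedly fitting and resampling a Gaussian collapses its covariance \cite{Shu}.

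Our first aim is to show how far the stability result of \cite{DD} can be carried from one update to the filter. Let the state have dimension $n$, and let $d$ numbers be measured at each step. We prove that, for large $n$, any fixed contraction rate $\sigma>0$ requires $N$ to be at least of order $n^2/d$. With fewer particles, the error measured in the filter's own covariance grows exponentially on {\em every} linear system with invertible dynamics and no process noise, however the flow parameters are chosen. Covariance collapse does not explain this. If the dynamics are expanding and $N/n$ is large, then the covariance does not collapse and each single update is accurate, yet the estimate moves away from the true state at an exponential rate.

Our second aim is to show that the bound is attained. For flows that contract equally in all directions, we compute a number $\cR$ that depends only on $n$, $d$, $N$ and $\sigma$. If $\cR>1$, the mean normalized error diverges on every system of the class above. If $\cR<1$, $d$ divides $n$ and $N\geq n+d+3$, it stays bounded on an explicit system of that class. We then locate the transition asymptotically. We know of no earlier ensemble size threshold for long-time stability that holds for a whole class of systems and has a sharp constant in growing dimension.

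The idea of the proof is that measurements remove error at a limited speed. We split the error according to how many future measurements it is hidden from. An exact update brings error at most one step closer to being observed, and it takes at least $n/d$ steps to observe all directions. At each step, the sampling error of the diffusion creates new normalized error of relative size about $n/N$ and spreads it over all directions. The two effects balance when $N$ is of order $n^2/d$.

The results concern filters that estimate the covariance from their own particles. They do not apply when the covariance is supplied by a separate Kalman filter, when it is localized, or when the particle noises are adjusted to have exact sample moments.

Section 2 derives the error recursion. Section 3 gives the lower bound for general contractive flows, and Section 4 gives the sharper bound for isotropic flows. Section 5 presents two systems on which the threshold is attained, and Section 6 concludes. The proofs are collected in the Appendix.
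\vs

\noindent
{\em Notations}.

We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. Inequalities between symmetric matrices refer to the semi-definite order. The leading $j\times j$ block of $A$ is $A_{[j]}$. The Gaussian distribution with mean $m$ and covariance $P$ is ${\sf N}(m,P)$. A sequence $y_k$ {\em grows exponentially} if $\liminf k^{-1}\log y_k>0$. Throughout, $\sigma>0$ is fixed, $1\leq d<n<N$, and
\[
\nu=N-1,\qquad \ep=1-e^{-\sigma},\qquad \kappa=1-e^{-2\sigma}.
\]

\section{Derivation of the Error Recursion}

Consider the system
\begin{equation}
x_{k+1}=F_kx_k+\omega_k,\qquad z_k=H_kx_k+v_k,\qquad k=0,1,2,\ldots
\label{system}
\end{equation}
with $x_k\in\R^n$, $z_k\in\R^d$ and deterministic coefficients. The variables $x_0\sim{\sf N}(\hat x_0,P_0)$, $\omega_k\sim{\sf N}(0,\Sigma_k)$ and $v_k\sim{\sf N}(0,R_k)$ are independent, and $P_0>0$, $R_k>0$.

Before update $k$, the filter holds $N$ particles with sample mean $\hat x_k$ and sample covariance $P_k>0$, the latter normalized by $N-1$. Let $g$ be the density of ${\sf N}(\hat x_k,P_k)$, let $h$ be the likelihood of $z_k$, and put
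\[
p(x,\lambda)\propto g(x)h(x)^\lambda,\qquad M(\lambda)=P_k^{-1}+\lambda H_k^TR_k^{-1}H_k,\qquad \lambda\in[0,1].
\]
Each particle follows the flow of \cite[Theorem 2.1]{DD} with its own Brownian motion:
\begin{equation}
\begin{split}
&dx=M^{-1}[\nabla_x\log h+KM^{-1}\nabla_x\log p]\,d\lambda+Q^{1/2}dw_\lambda,\\
&Q=M^{-1}(H_k^TR_k^{-1}H_k+K+K^T)M^{-1}.
\end{split}
\label{flow}
\end{equation}
The parameter $K(\lambda)$ is any continuous matrix function for which $Q\geq0$. It may be chosen anew at each update, using all information available at that time. Let $\hat x_k^+$ and $P_k^+$ be the sample moments at $\lambda=1$. The prediction step places the particles so that their sample moments are
\begin{equation}
\hat x_{k+1}=F_k\hat x_k^+,\qquad P_{k+1}=F_kP_k^+F_k^T+\Sigma_k.
\label{predict}
\end{equation}
When $\Sigma_k=0$, this is done by applying $F_k$ to each particle. Thus the diffusion in (\ref{flow}) is the only source of sampling error.

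We study the estimation error and its normalized square,
\[
e_k=\hat x_k-x_k,\qquad V_k=e_k^TP_k^{-1}e_k.
\]
The quantity $V_k$ is the usual consistency statistic in tracking \cite{BLK}. It is also the Lyapunov function of \cite[Lemma 5.1]{DD} at $\lambda=0$, evaluated at the estimation error. For the Kalman filter, $V_k$ is chi-square with $n$ degrees of freedom at every $k$.

Each result below states which of the following assumptions it uses.
\begin{itemize}
\item[(A1).] $F_k$ is invertible and $\Sigma_k=0$ for all $k$.
\item[(A2).] $Q(\lambda)\geq\sigma M(\lambda)^{-1}$ for all $\lambda$, at every update.
\item[(A3).] $Q(\lambda)=\sigma M(\lambda)^{-1}$ for all $\lambda$, at every update.
\item[(A4).] $F$, $H$, $R$ and $\Sigma$ do not depend on $k$, and every eigenvalue of $F$ has modulus at least $\mu>1$.
\end{itemize}
Theorem 5.2 of \cite{DD} assumes $Q\geq Q_0>0$ and obtains the contraction rate $\lambda_{min}(Q_0)\lambda_{min}(P_k^{-1})$. Since $M^{-1}\leq P_k$, assumption (A2) holds whenever that rate is at least $\sigma$ at every update. We call the flows in (A3) {\em isotropic}.

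The exact Kalman update would produce the covariance and error
\begin{equation}
P_k^a=(P_k^{-1}+H_k^TR_k^{-1}H_k)^{-1},\qquad e_k^a=P_k^a(P_k^{-1}e_k+H_k^TR_k^{-1}v_k).
\label{kalman}
\end{equation}
Let $e_k^+=\hat x_k^+-x_k$. Let $\cf_k$ contain everything generated before the Brownian motions of update $k$, including $x_k$, $z_k$ and $K$.
\vs

{\sc Lemma 2.1.} {\em Let $S$ be an $\cf_k$-measurable square matrix with $SS^T=P_k^a$. There is an $\cf_k$-measurable matrix $B$ with $0\leq B\leq I$ such that
\[
e_k^+=e_k^a+S\xi,\qquad P_k^+=SWS^T.
\]
Here, given $\cf_k$, the vector $\xi\sim{\sf N}(0,B/N)$ is independent of $W$, and $W$ is distributed as
\begin{equation}
YY^T,\qquad Y=[(I-B)^{1/2},\,0]+\nu^{-1/2}B^{1/2}G,
\label{wishart}
\end{equation}
where $G\in\R^{n\times\nu}$ has independent standard Gaussian entries. If $Q=0$ then $B=0$. Under (A2), $B\geq\ep I$. Under (A3), $B=\ep I$.}
\vs

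In particular, the Exact Flow, which has $Q=0$, reproduces the Kalman filter with $N=n+1$.
\vs

{\sc Definition 2.1.} {\em For a subspace $\cn\subset\R^n$, let
\begin{equation}
T(\cn;e,P)=\max_{\phi\in\cn}\,(2\phi^TP^{-1}e-\phi^TP^{-1}\phi).
\label{Tdef}
\end{equation}
Put $\cn_{k,0}=\R^n$ and $\cn_{k,l+1}=\{\phi: H_k\phi=0,\ F_k\phi\in\cn_{k+1,l}\}$. The error hidden from the next $l$ measurements is $T_{k,l}=T(\cn_{k,l};e_k,P_k)$.}
\vs

The number $T(\cn;e,P)$ is the squared length of the projection of $e$ onto $\cn$ in the inner product defined by $P^{-1}$. The subspaces $\cn_{k,l}$ decrease in $l$ and have codimension at most $ld$. Hence $V_k=T_{k,0}\geq T_{k,1}\geq\cdots\geq0$.
\vs

{\sc Lemma 2.2.} {\em Suppose that $F_k$ is invertible. Let $u^a=S^{-1}e_k^a$, and let $\Pi_l$ be the orthogonal projection onto $\cn_l'=(F_kS)^{-1}\cn_{k+1,l}$. Then, for all $l\geq0$,
\begin{equation}
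|\Pi_lu^a|^2\geq T_{k,l+1},\qquad
T(\cn_{k+1,l};F_ke_k^+,F_kP_k^+F_k^T)=T(\cn'_l;u^a+\xi,W).
\label{speed}
\end{equation}
Under (A1), the last quantity equals $T_{k+1,l}$.}
\vs

The inequality in (\ref{speed}) expresses the limited speed at which measurements remove error. It holds however accurate the measurements are.

\section{A Lower Bound for Contractive Flows}

{\sc Theorem 3.1.} {\em There are an absolute constant $c>0$ and a number $n_0(\sigma)$ with the following property. Assume (A1), (A2), $n\geq n_0(\sigma)$, and
\begin{equation}
N\leq c\,\ep^2n^2/d.
\label{few}
\end{equation}
Then, for all $k\geq1$,
\begin{equation}
E[1/V_k]\leq\frac{N}{\ep}\left(1+\frac{c\,\ep n}{N}\right)^{-k}.
\label{main}
\end{equation}
In particular, $V_k$ grows exponentially, almost surely.}
\vs

The bound (\ref{main}) does not depend on $F_k$, $H_k$, $R_k$, the prior, or the rule used to choose $K$. If every predicted covariance is multiplied by a constant inflation factor, the same proof applies with the growth factor divided by that constant. Inflation by less than $1+c\ep n/N$ therefore does not prevent the growth. We make no claim about larger factors.

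A large $V_k$ could come from a small covariance or from a large error. For expanding dynamics and large $N/n$, it comes from the error.
\vs

{\sc Corollary 3.1.} {\em There is a constant $C(\sigma,\mu)$ such that, if (A4) and $N\geq C(\sigma,\mu)n$ are added to the assumptions of Theorem 3.1, then $\sup_kE[\tr P_k^{-1}]<\infty$ and $|e_k|$ grows exponentially, almost surely.}
\vs

If $(F,H)$ is observable, the Exact Flow has bounded mean square error on the same system, because it coincides with the Kalman filter.

\section{The Threshold for Isotropic Flows}

Under (A3), the distribution of $W$ is invariant under orthogonal conjugation. For $N\geq n+3$ there are therefore finite numbers $\alpha_j$, depending only on $j$, $N$ and $\sigma$, with
\[
E[W_{[j]}^{-1}]=\alpha_jI,\qquad 1\leq j\leq n.
\]
They satisfy $1\leq\alpha_1<\cdots<\alpha_n$ by Lemma A.1. In the limiting case $B=I$ they are the inverse Wishart means $\nu/(\nu-j-1)$.
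\vs

{\sc Definition 4.1.} {\em For $N\geq n+3$ and $L=\lceil n/d\rceil$, the reproduction number of the error is
\[
\cR=\sum_{l=1}^{L-1}(\alpha_n-\alpha_{ld})\prod_{i=1}^{l-1}\alpha_{id}.
\]
The growth factor $r$ is the unique positive solution of
\[
\sum_{l=1}^{L-1}r^{-l}(\alpha_n-\alpha_{ld})\prod_{i=1}^{l-1}\alpha_{id}=1.
\]
}

One unit of error creates $\alpha_n-\alpha_{ld}$ units that are hidden from the next $l$ measurements, and the product accounts for their amplification while they wait. The numbers $r-1$ and $\cR-1$ have the same sign.
\vs

{\sc Theorem 4.1.} {\em Assume (A1), (A3) and $N\geq n+3$. There is $c'>0$, depending only on $n,d,N,\sigma$, such that $E[V_k]\geq c'r^k$ for all $k\geq1$. In particular, $E[V_k]$ grows exponentially if $\cR>1$.}
\vs

Let $s_*=0.9241\ldots$ be the point at which Dawson's integral $e^{-s^2}\int_0^se^{y^2}dy$ is largest, and put
\begin{equation}
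N_*=\frac{\kappa n^2}{2s_*^2d}=0.585\ldots\,(1-e^{-2\sigma})\frac{n^2}{d}.
\label{Nstar}
\end{equation}

{\sc Theorem 4.2.} {\em For every $\eta\in(0,1)$ there is $L_0(\sigma,\eta)$ such that the following hold when $n/d\geq L_0$.
\begin{itemize}
\item[(1).] $\cR>1$ if $n+3\leq N\leq(1-\eta)N_*$, and $\cR<1$ if $N\geq(1+\eta)N_*$.
\item[(2).] Under (A1) and (A3), if $N\leq(1-\eta)N_*$, then $V_k$ grows exponentially, almost surely.
\end{itemize}
}

Part (2) shows that the growth of the mean below $N_*$ is not caused by rare events. The next theorem shows that, for expanding dynamics, divergence survives a small process noise, which may have full rank.
\vs

{\sc Theorem 4.3.} {\em There is a constant $C(\sigma,\mu)$ with the following property. Assume (A3), (A4), $N\geq C(\sigma,\mu)n$ and $\cR>1$. Then there is $\delta>0$, depending on $F,H,R,P_0,N,\sigma$, such that $E[|e_k|^2]$ grows exponentially whenever $\|\Sigma\|\leq\delta$.}

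\section{Special Cases Attaining the Threshold}

In this section $n=Ld$ with an integer $L\geq2$. The state consists of blocks $x^1,x^2,\ldots\in\R^d$, and the measurement is $z_k=x_k^1+v_k$ with $R=I$. We consider two systems with a parameter $\rho\geq1$.
\vs

\noindent
{\em 1. The Feedback Register.} The state has $L$ blocks, and
\[
x_{k+1}=(x_k^2,\ldots,x_k^L,\rho x_k^1).
\]
This system is observable and satisfies (A1).
\vs

\noindent
{\em 2. The Delay Line.} The state has $L+1$ blocks, and
\[
x_{k+1}=(x_k^2,\ldots,x_k^{L+1},\rho\,\omega'_k),\qquad\omega'_k\sim{\sf N}(0,I).
\]
This system is observable, and it is controllable from the process noise. Its transition matrix is nilpotent, so even the constant estimate $0$ has bounded mean square error. Its dimension is $n+d$, but $\cR$ and $N_*$ below are still computed from $n=Ld$.
\vs

{\sc Theorem 5.1.} {\em Assume (A3), $N\geq n+d+3$ and $\cR\neq1$. There is $\rho_0(n,d,N,\sigma)$ such that the following hold for both systems, every $\rho\geq\rho_0$ and every prior with $P_0>0$.
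\begin{itemize}
\item[(1).] If $\cR<1$, then $E[V_k]$ and $E[|e_k|^2]$ are bounded in $k$.
\item[(2).] If $\cR>1$, then $E[V_k]$ and $E[|e_k|^2]$ grow exponentially.
\end{itemize}
}

The Delay Line thus gives an exponential blow-up of the filter on a stable linear system. The Feedback Register shows that the constant in (\ref{Nstar}) cannot be increased.
\vs

{\sc Corollary 5.1.} {\em Under (A3), let $N_{min}$ be the least $N>n$ for which some system satisfying (A1) has $\sup_kE[V_k]<\infty$. Then $N_{min}/N_*\to1$ as $n/d\to\infty$ through the integers.}
\vs

Table 1 compares the choices of diffusion.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.3}
\begin{center}
\caption{Long-time behavior for fixed $\sigma$ and $\eta$, large $n/d$, and $N>n$}
\vs
\begin{tabular}{|c|c|c|c|}
\hline
Diffusion & Particles & Systems & Behavior\\
\hline
$Q=0$ & any $N$ & all with (A1) & $E[V_k]=n$\\
\hline
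$Q\geq\sigma M^{-1}$ & $N\leq c\ep^2n^2/d$ & all with (A1) & $V_k\to\infty$ a.s.\\
\hline
$Q=\sigma M^{-1}$ & $N\leq(1-\eta)N_*$ & all with (A1) & $V_k\to\infty$ a.s.\\
\hline
$Q=\sigma M^{-1}$ & $N\geq(1+\eta)N_*$ & the two above, $\rho\geq\rho_0$ & $E[V_k]$ bounded\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

The contraction proved in \cite{DD} for one update has a cost when the update is repeated with sample moments. On linear systems with invertible dynamics and no process noise, a fixed contraction rate raises the number of particles needed for a bounded normalized error from $n+1$ to at least the order of $n^2/d$. No choice of the parameter $K$ with that contraction rate avoids this. For isotropic flows, the threshold over this class is asymptotic to $N_*$, and the same threshold governs a stable delay line at high signal-to-noise ratio.

Several questions remain. For small $\sigma$, the general bound is proportional to $\sigma^2$ and the isotropic threshold is proportional to $\sigma$. We do not know whether an adaptive anisotropic diffusion can exploit this gap. Our lower bounds do not cover singular diffusion matrices, such as the one obtained from $K=0$. They also do not cover general systems with large process noise.

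\newpage
\begin{center}
{\Large \bf Appendix}
\end{center}

Four auxiliary lemmas come first. In Lemmas A.1 and A.4, $W$ is the matrix (\ref{wishart}) with a deterministic $B$ such that $\ep I\leq B\leq I$, and $\Delta=W-I$. Note that $E[\Delta]=0$, and that an orthogonal change of coordinates preserves the form of the distribution of $W$. We may write
\begin{equation}
Y=Y^0+\sqrt{\ep/\nu}\,G',
\label{split}
\end{equation}
where $G'$ has independent standard Gaussian entries and is independent of the Gaussian matrix $Y^0$. We often use the fact that a noncentral chi-square variable stochastically dominates the central one. Constants denoted by $C$ may change from line to line.

Suppose that $\cn$ consists of the vectors whose first $j$ coordinates vanish. Splitting $e$ and $P$ accordingly, block inversion in (\ref{Tdef}) gives
\begin{equation}
T(\cn;e,P)=e^TP^{-1}e-e_1^TP_{11}^{-1}e_1=(e')^T(P')^{-1}e',
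\label{block}
\end{equation}
where $e'=e_2-P_{21}P_{11}^{-1}e_1$ and $P'=P_{22}-P_{21}P_{11}^{-1}P_{12}$.
\vs

\noindent
{\sc Lemma A.1.} {\em
\begin{itemize}
\item[(a)] There is an absolute $c_0>0$ such that, for unit vectors $y,y'$, for $j\leq n$ and for $s>0$,
\[
\Pro[|y^T\Delta y'|>s]\leq8e^{-c_0\nu\min(s,s^2)},\qquad
\Pro[\|\Delta_{[j]}\|>s]\leq8\cdot9^je^{-c_0\nu\min(s,s^2)}.
\]
Consequently $E[\|\Delta\|^p]\leq C_p(n/\nu)^{p/2}$ for $p\geq1$.
\item[(b)] $E[\|W^{-1}\|^p]<\infty$ if $2p<\nu-n+1$. There is $C=C(\sigma)$ such that, for $\nu\geq Cn$, we have $E[\|W^{-1}\|^4]\leq C$ and $E[\|W^{-1}\|^2]\leq1+C\sqrt{n/\nu}$.
\item[(c)] If $B=\ep I$ and $\nu\geq n+2$, then $1\leq\alpha_1<\cdots<\alpha_n<\infty$. If also $\nu\geq Cn$, then
\[
|\alpha_j-1-\kappa(j+1)/\nu|\leq C(n/\nu)^{3/2},\qquad 1\leq j\leq n.
\]
\end{itemize}
}

\noindent
{\em Proof.} (a) The variable $y^T\Delta y$ is the sum of a centered Gaussian variable of variance at most $4/\nu$ and of $(y^TBy)(\chi_\nu^2/\nu-1)$. Bernstein's inequality bounds its tail. Polarization gives the first bound, and a $1/4$-net of the sphere with at most $9^j$ points gives the second; see \cite[Sections 2.8 and 4.4]{Ver}. The moment bound follows by integration, since $\nu\geq n$.

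(b) The number $1/(W^{-1})_{ii}$ is the squared distance from row $i$ of $Y$ to the span of the other rows. Condition on $Y^0$ and on the other rows of $G'$. This distance then dominates $(\ep/\nu)\chi^2_{\nu-n+1}$, which proves the first claim. It also gives $E[(\tr W^{-1})^8]\leq Cn^8$ for $\nu\geq Cn$. Hence, by (a),
\[
E[\|W^{-1}\|^4]\leq16+Cn^4\,\Pro[\|\Delta\|>1/2]^{1/2}\leq C.
\]
The last claim follows from $\|W^{-1}\|\leq1+\|W^{-1}\|\|\Delta\|$ and the Cauchy--Schwarz inequality.

(c) We have $\alpha_j=E[(W_{[j]}^{-1})_{11}]$, so $\alpha_1\geq1$ by Jensen's inequality. By (\ref{block}), the entry $(W_{[j]}^{-1})_{11}$ increases with $j$. The increase is almost surely strict because $W$ has a density. The off-diagonal entries of $\Delta$ have variance $[2\ep(1-\ep)+\ep^2]/\nu=\kappa/\nu$, and its diagonal entries have variance $2\kappa/\nu$. So $E[\Delta_{[j]}^2]=\kappa(j+1)I/\nu$. Apply the identity $W^{-1}=I-\Delta+\Delta^2-\Delta^3W^{-1}$ to $W_{[j]}$. The last term has norm at most $\|\Delta\|^3\|W^{-1}\|$, and its mean is bounded by (a) and (b). \hfill$\Box$
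\vs

\noindent
{\sc Lemma A.2.} {\em
\begin{itemize}
\item[(a)] If $\zeta\sim{\sf N}(0,\Xi)$ and $\tr\Xi\geq4\|\Xi\|$, then $E[|y+\zeta|^{-2}]\leq|y|^{-2}$ for all $y$.
\item[(b)] If $\zeta\sim{\sf N}(m,s^2I)$ in dimension at least $9$, then $E[|\zeta|^{-8}]\leq C(|m|+s)^{-8}$ with an absolute constant $C$.
\end{itemize}
}

\noindent
{\em Proof.} (a) For $\delta>0$, the function $f(y)=1/(|y|^2+\delta)$ satisfies
\[
\tr(\Xi\nabla^2f)=-2f^2\tr\Xi+8f^3y^T\Xi y\leq0.
\]
So $E[f(y+\sqrt t\,\zeta)]$ does not increase with $t$. Let $\delta\to0$.

(b) The case $s=0$ is trivial. Otherwise scale to $s=1$ and project onto a $9$-dimensional subspace containing $m$. There the expectation is bounded uniformly in $m$, because $|y|^{-8}$ is locally integrable. For $|m|\geq1$, the region $|\zeta|\leq|m|/2$ contributes at most $C|m|e^{-|m|^2/8}$, and the rest contributes at most $(2/|m|)^8$. \hfill$\Box$
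\vs

\noindent
{\sc Lemma A.3.} {\em Let $a_l,b_l>0$ for $1\leq l\leq J$. Let $r>0$ solve $\sum_{l=1}^Jr^{-l}b_l\prod_{i<l}a_i=1$, and put $c_l=r^{1-l}\prod_{i<l}a_i$. Then, for all $t_0,\ldots,t_J$,
\[
\sum_{l=1}^Jc_l(b_lt_0+a_lt_l)=r\sum_{l=1}^Jc_lt_{l-1}+c_Ja_Jt_J.
\]
}

\noindent
{\em Proof.} We have $\sum_lc_lb_l=r=rc_1$, and $c_la_l=rc_{l+1}$ for $l<J$. \hfill$\Box$
\vs

The next lemma says that sampling error increases the hidden error, even in harmonic mean.
\vs

\noindent
{\sc Lemma A.4.} {\em Let $n\leq\nu\leq n^2$, let $u$ be a unit vector, and let $\cn$ have codimension at most $j$. Put $t=T(\cn;u,I)$ and $X=T(\cn;u,W)$.
\begin{itemize}
\item[(a)] There is an absolute $\gamma_0\in(0,1/2]$ such that, with $\gamma=\gamma_0\ep$, for $n\geq n_0(\sigma)$ and $j\leq\gamma n$,
\[
1/E[1/X]\geq t+\gamma n/\nu.
\]
\item[(b)] Let $B=\ep I$ and $0<\delta<1/2$. If $n$ and $\nu/n$ are large enough in terms of $\sigma$ and $\delta$, and $j\leq(1-2\delta)n$, then
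\[
1/E[1/X]\geq t+\kappa[(1-\delta)n-j(1-t)]/\nu.
\]
\end{itemize}
}

\noindent
{\em Proof.} Neither lower bound increases with $j$. So we may assume that the codimension is $j$, and that $\cn$ consists of the vectors whose first $j$ coordinates vanish. Write $u=(u_1,u_2)$, so that $|u_2|^2=t$. From (\ref{block}) and $W^{-1}=I-\Delta+\Delta W^{-1}\Delta$ we get
\[
X=t-\Lambda+D-D_1,
\]
where
\[
\Lambda=u^T\Delta u-u_1^T\Delta_{[j]}u_1,\qquad D=u^T\Delta W^{-1}\Delta u,\qquad D_1=u_1^T\Delta_{[j]}W_{[j]}^{-1}\Delta_{[j]}u_1.
\]
Call an event {\em likely} if it fails with probability at most $Ce^{-n/C}$. In this proof $C$ depends only on $\sigma$ and, in case (b), on $\delta$.

{\em Step 1: a lower bound on $D-D_1$ in case (a).} Let $y=Y^Tu$ and $\Pi=I-uu^T$. By (\ref{split}),
\[
\Pi\Delta u=\Pi Y^0y+\sqrt{\ep/\nu}\,\Pi G'y.
\]
The matrix $\Pi G'$ is independent of $(Y^0,y)$. Given $(Y^0,y)$, the variable $|\Pi\Delta u|^2$ therefore dominates $(\ep/\nu)|y|^2\chi^2_{n-1}$. Since $|y|^2=u^TWu$, Lemma A.1(a) shows that $|\Delta u|^2\geq\ep n/(4\nu)$ is likely.

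By the same lemma, there is an absolute $C_0\geq1$ such that, with $\gamma=\ep/(16C_0^2)$ and $j\leq\gamma n$, the events $\|W\|\leq C_0$ and $\|\Delta_{[j]}\|^2\leq C_0\gamma n/\nu$ are likely. The latter gives $\|W_{[j]}^{-1}\|\leq2$. On all three events, $D\geq4C_0\gamma n/\nu$ and $D_1\leq2C_0\gamma n/\nu$. So $D-D_1\geq\ell$ is likely, where $\ell=2\gamma n/\nu$.

{\em Step 2: a lower bound on $D-D_1$ in case (b).} Fix $\delta'>0$. We claim that, for every $1\leq i\leq n$ and every fixed unit vector $\phi\in\R^i$, the event
\begin{equation}
\big|\,|\Delta_{[i]}\phi|-\sqrt{\kappa i/\nu}\,\big|\leq\delta'\sqrt{n/\nu}
\label{column}
\end{equation}
is likely. By invariance, take $\phi$ to be the first coordinate vector. Let $y$ be the first row of $Y$. For $2\leq p\leq i$,
\[
\Delta_{p1}=\sqrt{\ep/\nu}\,\big(\sqrt{1-\ep}\,G_{1p}+\zeta_p\big)+\sqrt{\ep/\nu}\,(|y|-1)\zeta_p,
\]
where $\zeta_p$ is the inner product of row $p$ of $G$ with $y/|y|$. The $\zeta_p$ are independent standard Gaussian variables, and they are independent of $y$. The first terms are thus independent ${\sf N}(0,\kappa/\nu)$ variables. Moreover, $||y|-1|\leq|\Delta_{11}|$, and it is likely that $|\Delta_{11}|\leq(\delta'/6)\sqrt{n/\nu}$ and $\sum_p\zeta_p^2\leq4n$. Concentration of the norm of a Gaussian vector now gives (\ref{column}).

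If $\nu/n$ is large, then $\|\Delta\|\leq\delta'$ is likely as well. Apply (\ref{column}) to $u$ and, if $u_1\neq0$, to $u_1/|u_1|$. For $\delta'$ small enough in terms of $\sigma$ and $\delta$, we find that $D-D_1\geq\ell$ is likely, where now $\ell=\kappa[(1-\delta/2)n-j(1-t)]/\nu$.

{\em Step 3: a crude inverse moment.} We show that $E[X^{-2}]\leq C\nu^2$. Split the rows of $Y$ and $Y^0$ into the first $j$ and the rest. Put $\psi=Y_1^TW_{[j]}^{-1}u_1$ and $\zeta=u_2-Y_2\psi$, with $\psi=0$ if $j=0$. By (\ref{block}), $X\geq|\zeta|^2/\|W\|$. Given $Y^0$ and $Y_1$, the vector $\zeta$ has distribution ${\sf N}(m,s^2I)$ with $m=u_2-Y_2^0\psi$ and $s=\sqrt{\ep/\nu}\,|\psi|$. Its dimension is $n-j\geq9$. Since $Y_1\psi=u_1$,
\[
1\leq|u_1|+|u_2|\leq(|m|+s)\big[1+\sqrt{\nu/\ep}\,(\|Y\|+\|Y^0\|)\big].
\]
All moments of $\|Y\|$ and $\|Y^0\|$ are bounded, because $\nu\geq n$. Lemma A.2(b) gives $E[|\zeta|^{-8}]\leq C\nu^4$, and the claim follows from the Cauchy--Schwarz inequality.

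{\em Step 4: conclusion.} In both cases $n/(C\nu)\leq\ell\leq1$. Put $\tau=t+\ell$. We have $\Lambda=(0,u_2)^T\Delta\,(2u_1,u_2)$, and the two vectors have norms $\sqrt t$ and at most $2$. Hence $E[\Lambda]=0$ and, by Lemma A.1(a), $E[\Lambda^2]\leq Ct/\nu$. By the same lemma, $|\Lambda|\leq\sqrt{t\ell}$ is likely, and $\sqrt{t\ell}\leq\tau/2$. So it is likely that
\[
\frac1X\leq\frac1{\tau-\Lambda}\leq\frac1\tau+\frac\Lambda{\tau^2}+\frac{2\Lambda^2}{\tau^3}.
\]
The last expression is positive for every value of $\Lambda$. By Step 3, the exceptional event contributes at most $C\nu e^{-n/C}$ to $E[1/X]$. Since $\nu\leq n^2$ and $t\leq\tau\leq2$,
\[
E[1/X]\leq\frac1\tau+\frac{C}{\nu\tau^2},\qquad\mbox{and so}\qquad 1/E[1/X]\geq t+\ell-C/\nu.
\]
For large $n$ this gives both (a) and (b). \hfill$\Box$
\vs

\noindent
{\sc Proof of Lemma 2.1}

Condition on $\cf_k$, and let $\Psi$ be the transition matrix of the linear equation (\ref{flow}) from $\lambda=0$ to $\lambda=1$. Theorem 3.1 of \cite{DD} states that the flow carries ${\sf N}(\hat x_k,P_k)$ to the Kalman posterior ${\sf N}(x_k+e_k^a,P_k^a)$. Hence a particle starting at $y_i$ ends at
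\[
y_i^+=x_k+e_k^a+\Psi(y_i-\hat x_k)+S\zeta_i,
\]
where the $\zeta_i\sim{\sf N}(0,B)$ are independent, $B=I-AA^T$, and $A=S^{-1}\Psi P_k^{1/2}$.

Let $\xi$ be the average of the $\zeta_i$. Let $O\in\R^{N\times\nu}$ have orthonormal columns that are orthogonal to $(1,\ldots,1)^T$, and put $Y=\nu^{-1/2}S^{-1}[y_1^+,\ldots,y_N^+]O$. Then $P_k^+=SYY^TS^T$. The columns of $Y$ are independent Gaussian vectors with covariance $B/\nu$, and they are independent of $\xi$. The mean $\bar Y$ satisfies $\bar Y\bar Y^T=I-B$. Since $\nu\geq n$, we can choose $O$ so that $\bar Y=[(I-B)^{1/2},0]$.

Lemma 5.1 of \cite{DD} states that a solution $\tilde x$ of the homogeneous equation satisfies $d(\tilde x^TM\tilde x)/d\lambda=-\tilde x^TMQM\tilde x$. Under (A2), this gives $\Psi^T(P_k^a)^{-1}\Psi\leq e^{-\sigma}P_k^{-1}$, that is, $A^TA\leq e^{-\sigma}I$. So $B\geq\ep I$. Under (A3) these inequalities are equalities. If $Q=0$, then $A^TA=I$. \hfill$\Box$
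\vs

\noindent
{\sc Proof of Lemma 2.2}

By (\ref{Tdef}), $T(A\cn;Ae,APA^T)=T(\cn;e,P)$ for every invertible $A$. Taking $A=F_kS$ gives the equality in (\ref{speed}). Taking $A=S$ gives
\[
|\Pi_lu^a|^2=T(F_k^{-1}\cn_{k+1,l};e_k^a,P_k^a)\geq T(\cn_{k,l+1};e_k^a,P_k^a).
\]
Every $\phi\in\cn_{k,l+1}$ has $H_k\phi=0$. So by (\ref{kalman}), $\phi^T(P_k^a)^{-1}e_k^a=\phi^TP_k^{-1}e_k$ and $\phi^T(P_k^a)^{-1}\phi=\phi^TP_k^{-1}\phi$. The right-hand side above therefore equals $T_{k,l+1}$. \hfill$\Box$
\vs

\noindent
{\sc Proof of Theorem 3.1}

We first prove a general statement, which is also used for Theorem 4.2. Suppose that $\ep(n-Jd)\geq4$. Suppose also that there are $a_l,b_l>0$, $1\leq l\leq J$, such that
\begin{equation}
E\left[\frac1{T(\cn;u,W)}\right]\leq\frac1{b_l|u|^2+a_lT(\cn;u,I)}
\label{harm}
\end{equation}
for all $u\neq0$, all $\cn$ of codimension at most $ld$, and all matrices $B$ that can occur. Let $r$ and $c_l$ be as in Lemma A.3. We claim that, under (A1) and (A2),
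\begin{equation}
E[1/V_k]\leq(N/\ep)\,r^{-k},\qquad k\geq1.
\label{general}
\end{equation}

Put $\bar c=\sum_lc_l$, $U_k=\sum_lc_lT_{k,l}$, and, in the notation of Lemma 2.2, $\Theta=\sum_lc_l\Pi_{l-1}$ and $u=u^a+\xi$. If positive variables $X_l$ satisfy $E[1/X_l]\leq1/h_l$, then $E[1/\sum_l c_lX_l]\leq1/\sum_l c_lh_l$. This follows by applying the convexity of $1/y$ to the ratios $X_l/h_l$, with weights proportional to $c_lh_l$. Combining it with (\ref{speed}), (\ref{harm}) and Lemma A.3, we get
\[
E[1/U_{k+1}\mid\cf_k,\xi]\leq\frac1{r\,u^T\Theta u}.
\]
Given $\cf_k$, the covariance of $\Theta^{1/2}\xi$ has trace at least $\ep(n-Jd)\bar c/N$ and norm at most $\bar c/N$. Also, $(u^a)^T\Theta u^a\geq U_k$ by (\ref{speed}). Lemma A.2(a) therefore gives
\[
E[1/U_{k+1}\mid\cf_k]\leq\frac1{rU_k}.
\]
At $k=0$ we use a different bound. We have $u^T\Theta u\geq\bar c\,|\Pi_Ju|^2$, and $|\Pi_Ju|^2$ dominates $(\ep/N)\chi_4^2$. So $E[1/U_1]\leq N/(r\ep\bar c)$. Since $U_k\leq\bar cV_k$, the claim (\ref{general}) follows.

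Now assume (\ref{few}) with $c=\gamma_0^2/8$. Put $J=\lfloor\gamma n/d\rfloor$, $a_l=1$ and $b_l=b=\gamma n/\nu$. Lemma A.4(a) gives (\ref{harm}), and $\ep(n-Jd)\geq4$ for large $n$. From $n\leq\nu\leq\gamma^2n^2/(8d)$ we get $\gamma n/d\geq8$, hence $J\geq\gamma n/(2d)$ and $bJ\geq4$. Then
\[
b\sum_{l=1}^J(1+b/2)^{-l}=2\big[1-(1+b/2)^{-J}\big]\geq4/3,
\]
so $r\geq1+b/2\geq1+c\ep n/N$. This proves (\ref{main}).

Finally, (\ref{general}), Markov's inequality and the Borel--Cantelli lemma show that, almost surely, $V_k\geq r^k/k^2$ for all large $k$. \hfill$\Box$
\vs

\noindent
{\sc Proof of Corollary 3.1}

Under (A4), the series $\Omega=\sum_{i\geq0}\mu^iF^{-i}(F^{-i})^T$ converges. It satisfies $\Omega\geq I$ and $F^{-1}\Omega F^{-T}\leq\Omega/\mu$. For $k\geq1$ put $\tilde P_k=FP_{k-1}^+F^T$ and $s_k=\tr(\Omega\tilde P_k^{-1})$. We have $P_k\geq\tilde P_k$ and $(P_k^+)^{-1}\leq\|W^{-1}\|(P_k^a)^{-1}$. So, for any $\Sigma$,
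\begin{equation}
s_{k+1}\leq\mu^{-1}\|W^{-1}\|\,\big[s_k+\tr(\Omega H^TR^{-1}H)\big].
\label{srec}
\end{equation}
By Lemma A.1(b), we can choose $C(\sigma,\mu)$ so that $E[\|W^{-1}\|^2\mid\cf_k]\leq\sqrt\mu$. Then $E[s_k]$ is bounded, uniformly in $k$ and $\Sigma$. Since $\tr P_k^{-1}\leq s_k$, the first claim follows. Almost surely $s_k\leq k^2$ for all large $k$. The second claim now follows from $|e_k|^2\geq V_k/s_k$ and Theorem 3.1. \hfill$\Box$
\vs

\noindent
{\sc Proof of Theorem 4.1}

Put $J=L-1$, $a_l=\alpha_{ld}$ and $b_l=\alpha_n-\alpha_{ld}$, and take $c_l$ from Lemma A.3. The root $r$ in that lemma is the one in Definition 4.1. If $\cn$ has codimension $j\leq ld$ and $t=T(\cn;u,I)$, then (\ref{block}) and orthogonal invariance give, with $\alpha_0=1$,
\begin{equation}
E[T(\cn;u,W)]=\alpha_n|u|^2-\alpha_j(|u|^2-t)\geq b_l|u|^2+a_lt.
\label{mean}
\end{equation}
Equality holds if $j=ld$.

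For later use, we allow any $\Sigma_k$ for the moment. Let $\tilde T_{k,l}$ and $\tilde V_k$ be defined like $T_{k,l}$ and $V_k$, but from $\tilde e_k=F_{k-1}e^+_{k-1}$ and $\tilde P_k=F_{k-1}P_{k-1}^+F_{k-1}^T$. Put $m_k=E[\sum_lc_l\tilde T_{k,l}]$. Apply (\ref{mean}) with $u=u^a+\xi$. Adding the centered vector $\xi$ cannot decrease the mean of a nonnegative quadratic form. So Lemmas 2.2 and A.3 give
\begin{equation}
m_{k+1}\geq r\,E\Big[\sum_lc_lT_{k,l}\Big].
\label{mrec}
\end{equation}
Moreover, $E[\tilde V_{k+1}]=\alpha_nE[|u|^2]$, $m_{k+1}\geq b_1E[|u|^2]$, and $E[|u|^2]\geq n\ep/N$. Hence, with $C=C(n,d,N,\sigma)$,
\begin{equation}
(1+E[\tilde V_k])/C\leq m_k\leq C\,E[\tilde V_k],\qquad k\geq1.
\label{compare}
\end{equation}
Under (A1), the quantities with and without tildes coincide. Thus $m_{k+1}\geq rm_k$ for $k\geq1$, and the theorem follows from (\ref{compare}). \hfill$\Box$
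\vs

\noindent
{\sc Proof of Theorem 4.2}

Suppose first that (\ref{few}) holds. We may assume $c\leq1/2$, so that $N<N_*$. Part (2) then follows from Theorem 3.1. If $N\geq n+3$, then Lemma A.4(a) with $t=0$, Jensen's inequality and (\ref{mean}) give $\alpha_n-\alpha_{ld}\geq\gamma n/\nu$ for $ld\leq\gamma n$. So $\cR\geq bJ\geq4$, with $b$ and $J$ as in the proof of Theorem 3.1.

Suppose now that (\ref{few}) fails. Then $\beta=\kappa n^2/(d\nu)$ is bounded by a constant depending on $\sigma$. In particular, $n/\nu\to0$ and $L(n/\nu)^{3/2}\to0$ as $n/d\to\infty$. By Lemma A.1(c), uniformly in $l<L$,
\[
\alpha_n-\alpha_{ld}=\frac{\kappa(n-ld)}\nu+O\big((n/\nu)^{3/2}\big),\qquad
\log\prod_{i<l}\alpha_{id}=\frac{\kappa dl^2}{2\nu}+o(1).
\]
So $\cR$ is, up to $o(1)$, a Riemann sum in the variable $y=ld/n$. Uniformly in $\beta$,
\[
\cR=\Phi(\beta)+o(1),\qquad\Phi(\beta)=\beta\int_0^1(1-y)e^{\beta y^2/2}dy.
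\]
The function $\Phi$ is strictly increasing, and direct integration gives
\[
\Phi(2s^2)=1-e^{s^2}+2s\int_0^se^{y^2}dy=1-e^{s^2}\frac{d}{ds}\Big(e^{-s^2}\int_0^se^{y^2}dy\Big).
\]
Hence $\Phi(\beta)=1$ exactly when $\beta=2s_*^2$. Since $\beta=2s_*^2N_*/\nu$, part (1) follows.

For part (2) we have $\beta\geq2s_*^2/(1-\eta)$. Choose $\delta>0$, depending only on $\eta$, so small that
\[
\Phi_\delta(\beta)=\beta\int_0^{1-2\delta}(1-\delta-y)e^{\beta y^2/2}dy
\]
exceeds $1$ at $\beta=2s_*^2/(1-\eta)$. This function also increases with $\beta$. By Lemma A.4(b), the bound (\ref{harm}) holds with
\[
J=\lfloor(1-2\delta)n/d\rfloor,\qquad a_l=1+\kappa ld/\nu,\qquad b_l=\kappa[(1-\delta)n-ld]/\nu.
\]
As above, $\sum_lb_l\prod_{i<l}a_i=\Phi_\delta(\beta)+o(1)$. So for large $n/d$, the root $r$ of Lemma A.3 exceeds $1$, and $\ep(n-Jd)\geq4$. The conclusion follows from (\ref{general}) and the Borel--Cantelli lemma. \hfill$\Box$
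\vs

\noindent
{\sc Proof of Theorem 4.3}

We use $s_k$ and $C(\sigma,\mu)$ from the proof of Corollary 3.1, and $m_k$ and $\tilde V_k$ from the proof of Theorem 4.1. Put $p_k=E[s_k\tilde V_k]$. The constants below do not depend on $\Sigma$ or $k$, and $m_1$ and $p_1$ are finite and do not depend on $\Sigma$.

We have $\tilde P_k\leq P_k\leq(1+\|\Sigma\|s_k)\tilde P_k$. The first expression in (\ref{block}) therefore gives
\[
T(\cn_{k,l};\tilde e_k,P_k)\geq\tilde T_{k,l}-\|\Sigma\|s_k\tilde V_k.
\]
Replacing $\tilde e_k$ by $e_k=\tilde e_k-\omega_{k-1}$ cannot decrease the mean of the left-hand side. So (\ref{mrec}) gives
\[
m_{k+1}\geq rm_k-C\|\Sigma\|p_k.
\]
By (\ref{kalman}) and $P_k^a\leq P_k$, the vector $u=u^a+\xi$ satisfies $E[|u|^2\mid\tilde e_k,\tilde P_k]\leq\tilde V_k+3n$. Here each of $\omega_{k-1}$, $v_k$ and $\xi$ contributes at most $n$. Also, $\tilde V_{k+1}\leq\|W^{-1}\||u|^2$, and $W$ is independent of $(u,s_k)$. We combine these facts with (\ref{srec}), the bound on $E[s_k]$, and (\ref{compare}). With $\theta=\mu^{-1/2}<1$, this gives
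\[
p_{k+1}\leq\theta\,E[(s_k+C)(\tilde V_k+3n)]\leq\theta p_k+C'm_k.
\]
Let $C_1=\max\{p_1/m_1,\,C'/(1-\theta)\}$, and choose $\delta>0$ with $r'=r-CC_1\delta>1$. If $\|\Sigma\|\leq\delta$, induction gives $p_k\leq C_1m_k$ and $m_{k+1}\geq r'm_k$ for all $k\geq1$. Finally, by the Cauchy--Schwarz inequality,
\[
E[|e_k|^2]\geq E[|\tilde e_k|^2]\geq E[\tilde V_k/s_k]\geq E[\tilde V_k]^2/p_k.
\]
By (\ref{compare}), the last expression is at least a constant times $m_k$. \hfill$\Box$
\vs

\noindent
{\sc Proof of Theorem 5.1}

The constants $C$ in this proof depend on $n,d,N,\sigma$, but not on $\rho$ or the prior. Let $\cn_l\subset\R^n$ consist of the vectors whose first $l$ blocks vanish.

{\em Step 1: a common recursion.} In the Delay Line, at each time $k\geq1$, the last block has filter covariance $\rho^2I$ and no filter correlation with the other blocks. Its error is $-\rho\omega'$, where $\omega'=\omega'_{k-1}$ is independent of the errors and covariance of the other blocks. This block adds a constant to $E[V_k]$ and to $E[|e_k|^2]$. So for this system we let $e_k$, $P_k$ and $V_k$ refer to the first $L$ blocks only. For the Feedback Register we put $\omega'=0$. In both cases, write $T_{k,l}=T(\cn_l;e_k,P_k)$.

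Let $(\bar e,\bar P)$ be the value that $(e_{k+1},P_{k+1})$ would have if update $k$ were the exact update (\ref{kalman}). By Lemma 2.1,
\begin{equation}
e_{k+1}=\bar e+\bar S\xi_k,\qquad P_{k+1}=\bar SW_k\bar S^T,\qquad\bar S\bar S^T=\bar P.
\label{common}
\end{equation}
Here $(\xi_k,W_k)$ is independent of $\cf_k$ and has the distribution of Lemma 2.1 in dimension $n$ with $B=\ep I$. For the Delay Line, this follows by choosing $S$ so that its last $n$ rows are $[\bar S,0]$.

{\em Step 2: the exact update is close to a shift.} Fix $k\geq1$, and split $e=e_k$ and $P=P_k$ into the first block and the rest. Let $e'$ and $P'$ be as in (\ref{block}), let $S'$ be the lower Cholesky factor of $P'$, and put
\[
\Gamma=P_{21}P_{11}^{-1},\qquad Z=(P_{11}^{-1}+I)^{-1/2},\qquad u'=(S')^{-1}e',\qquad A=(S')^{-1}\Gamma Z.
\]
The measurement involves only the first block. So the exact update leaves $\Gamma$, $P'$ and $e'$ unchanged. It gives the first block the covariance $Z^2$ and the error $Zy$, where
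\[
y=y_0+Zv_k,\qquad y_0=ZP_{11}^{-1}e_1.
\]
Change coordinates by ${\rm diag}((S')^{-1},(\rho Z)^{-1})$ for the Feedback Register, and by ${\rm diag}((S')^{-1},\rho^{-1}I)$ for the Delay Line. These maps preserve every $\cn_l$. They transform $(\bar e,\bar P)$ into
\[
\begin{pmatrix}u'+Ay\\y\end{pmatrix},\ \begin{pmatrix}I+AA^T&A\\A^T&I\end{pmatrix}
\qquad\mbox{and}\qquad
\begin{pmatrix}u'+Ay\\-\omega'\end{pmatrix},\ \begin{pmatrix}I+AA^T&0\\0&I\end{pmatrix},
\]
respectively. In both cases, for all values of $u'$, $y$ and $\omega'$,
\begin{equation}
\bar e^T\bar P^{-1}\bar e\leq|u'|^2+|y|^2+|\omega'|^2.
\label{energy}
\end{equation}

Let $\vartheta^2=\tr(P^{-1})_{11}=\tr(P_{11}^{-1}+\Gamma^T(P')^{-1}\Gamma)$. Since $Z\leq I$ and $ZP_{11}^{-1/2}=(I+P_{11})^{-1/2}$,
\[
\|A\|\leq\vartheta,\qquad|y_0|\leq\vartheta\sqrt{V_k},\qquad|u'|^2+|y_0|^2\leq V_k.
\]
By (\ref{block}), $T(\cn_l;(u',0),I)=T_{k,l+1}$ for $0\leq l<L$, where $T_{k,L}=0$. Let $\bar e_0$ be the value of $\bar e$ at $v_k=\omega'=0$. Then
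\[
|T(\cn_l;\bar e_0,\bar P)-T_{k,l+1}|\leq C\vartheta V_k.
\]
For $\vartheta\leq1/4$, this follows from (\ref{block}), because in the new coordinates $\|\bar P-I\|\leq2\vartheta$ and $|\bar e_0-(u',0)|\leq2\vartheta\sqrt{V_k}$. For $\vartheta>1/4$, it holds because both terms lie in $[0,V_k]$, by (\ref{energy}). Again by (\ref{energy}), averaging over the centered noises $v_k$ and $\omega'$ adds a number in $[0,2d]$ to $T(\cn_l;\bar e_0,\bar P)$.

{\em Step 3: two linear inequalities.} Let $c_l$ be the weights in the proof of Theorem 4.1, and put
\[
q=\rho^{2/L},\qquad s_k=\sum_{l=1}^Lq^{l-1}\tr(P_k^{-1})_{ll},
\]
\[
m_k=E\Big[\sum_{l=1}^{L-1}c_lT_{k,l}\Big],\qquad p_k=E[s_k^{1/2}(1+V_k)].
\]
Note that $\vartheta^2\leq s_k$. Use (\ref{common}), the case of equality in (\ref{mean}), Step 2, and Lemma A.3 with $t_l=T_{k,l+1}$. The noises $v_k$, $\omega'$ and $\xi_k$ contribute bounded nonnegative terms, so
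\begin{equation}
rm_k-Cp_k\leq m_{k+1}\leq rm_k+Cp_k+C.
\label{lin1}
\end{equation}
The argument for (\ref{compare}) also applies, and gives $(1+E[V_k])/C\leq m_k\leq CE[V_k]$ for $k\geq2$.

We return to the original coordinates. Taking a marginal cannot increase a diagonal block of the inverse covariance. So in both systems,
\[
(\bar P^{-1})_{ll}\leq(P_k^{-1})_{l+1,l+1}\quad(l<L),\qquad(\bar P^{-1})_{LL}\leq\rho^{-2}\big[(P_k^{-1})_{11}+I\big].
\]
Put $\zeta_k=4(1+|v_k|^2+|\omega'|^2+|\xi_k|^2)$. With (\ref{common}) and (\ref{energy}), we obtain
\begin{equation}
s_{k+1}\leq\|W_k^{-1}\|\,\frac{s_k+d}q,\qquad1+V_{k+1}\leq\zeta_k(1+\|W_k^{-1}\|)(1+V_k).
\label{crude}
\end{equation}
The variables $\zeta_k$ and $W_k$ are independent of each other, of their earlier values, and of $(e_i,P_i)$ for $1\leq i\leq k$. Also, $E[\|W_k^{-1}\|^{3/2}]<\infty$ by Lemma A.1(b). Hence all $m_k$ and $p_k$ are finite, and
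\begin{equation}
p_{k+1}\leq Cq^{-1/2}(p_k+m_k),\qquad k\geq2.
\label{lin2}
\end{equation}

{\em Step 4: the case $r<1$.} The upper bounds in (\ref{lin1}) and (\ref{lin2}) form a linear recursion with a nonnegative matrix, whose spectral radius tends to $r$ as $\rho\to\infty$. So for large $\rho$, both $m_k$ and $E[V_k]$ are bounded.

Next, $\bar P_{ll}\leq(P_k)_{l+1,l+1}$ for $l<L$, $\bar P_{LL}\leq\rho^2I$, and $P_{k+1}\leq\|W_k\|\bar P$. Hence, for $k>L$,
\[
\tr P_k\leq n\rho^2\prod_{i=k-L}^{k-1}(1+\|W_i\|).
\]
Iterating the second inequality in (\ref{crude}) over these $L$ steps gives
\[
E[|e_k|^2]\leq E[V_k\tr P_k]\leq C\rho^2(1+E[V_{k-L}]),
\]
which is bounded in $k$.

{\em Step 5: the case $r>1$.} Choose $\delta>0$ with $r'=r-C\delta>1$, where $C$ is a constant for which (\ref{lin1}) and (\ref{lin2}) hold. Take $\rho$ so large that $Cq^{-1/2}(1+1/\delta)\leq1/2$. If $p_k>\delta m_k$ for all $k\geq2$, then (\ref{lin2}) gives $p_k\to0$. This is impossible, because $m_k$ is bounded away from zero. So $p_k\leq\delta m_k$ at some time $k\geq2$. From that time on, (\ref{lin1}) and (\ref{lin2}) give by induction
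\[
m_{k+1}\geq r'm_k,\qquad p_{k+1}\leq\delta m_k\leq\delta m_{k+1}.
\]
Thus $E[V_k]$ grows exponentially, and $p_k\leq CE[V_k]$ for large $k$. Since $V_k\leq s_k|e_k|^2$, H\"older's inequality gives
\[
E[V_k]=E\big[(V_k/s_k)^{1/3}(s_k^{1/2}V_k)^{2/3}\big]\leq E[|e_k|^2]^{1/3}\,p_k^{2/3}.
\]
Therefore $E[|e_k|^2]\geq E[V_k]/C^2$ for large $k$. \hfill$\Box$
\vs

\noindent
{\sc Proof of Corollary 5.1}

Fix $\eta\in(0,1)$, and let $n/d$ be a large integer. If $N\leq(1-\eta)N_*$, then Theorem 4.2(2) and Fatou's lemma give $E[V_k]\to\infty$ on every system satisfying (A1). If $N=\lceil(1+\eta)N_*\rceil$, then $N\geq n+d+3$, and $\cR<1$ by Theorem 4.2(1). By Theorem 5.1, the Feedback Register with large $\rho$ then has bounded $E[V_k]$. \hfill$\Box$

\end{document}
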